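# Recognizing PARITY with the Original Positional Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Known transformer encoders for PARITY, the language of bit strings with an odd number of 1s, use positional encodings designed for the purpose or change the attention mechanism. We ask what the original encoder can do, with its original sine and cosine waves. First, we show that it recognizes PARITY at all lengths, with or without layer normalization, and with a margin that is inverse polynomial in the length. The construction finds a ruler hidden in the encodings, and it works because π is not too well approximated by algebraic numbers. Second, we show that with Lipschitz layer normalization it cannot recognize $(01)^*$ with such a margin, at any depth or width. Third, in the same setting, we determine exactly which regular languages with a neutral letter it recognizes: those whose syntactic monoid is in the variety **ZG**.

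## 1 Introduction

Chiang and Cholak (2022) constructed transformers for two languages over $\{0,1\}$:

$$\mathsf{PARITY}=\{w\mid w\text{ has an odd number of 1s}\},\qquad \mathsf{FIRST}=\{w\mid w_1=1\}.$$

They kept the encoder of Vaswani et al. (2017) but replaced its positional encodings. For PARITY they gave position $j$ the features $j/n$ and $\cos j\pi$, and for FIRST they gave position 1 its own marker. Were these replacements necessary?

There is reason to think so. The PARITY construction locates the position whose index equals the number of 1s, and then asks whether that index is odd. The original encodings supply only angles modulo $2\pi$, which support neither step in an obvious way. Moreover, under the common idealization that the encodings are periodic, PARITY is impossible (§3.4).

The actual encodings are not periodic, however, and this has three consequences.

First, the unmodified encoder recognizes both languages for arbitrary lengths (§3). Three frequencies make the positions into points of a lattice. A fixed network can find a plane in this lattice and use its integer coordinates to divide with remainder.

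Second, the encoder cannot recognize $(01)^*$ with an inverse-polynomial margin, although this is easy given $\cos j\pi$ (§4). So it can tell whether the *number* of 1s is even, but not whether the 1s occupy exactly the even *positions*.

Third, the two techniques meet. Together they classify all regular languages with a neutral letter (§5).

## 2 Background

### 2.1 Notation

We consider nonempty strings $w$ over a finite alphabet $\Sigma$. Put $n=|w|+1\ge2$ and $w_0=\mathtt{CLS}$. We write $\mathbb I[\phi]\in\{0,1\}$ for the truth value of $\phi$, and $\mathrm i=\sqrt{-1}$.

Implied constants never depend on $n$, the position, or the string. A quantity is *moderate* if its absolute value lies between $n^{-O(1)}$ and $n^{O(1)}$.

### 2.2 Transformers

The input at position $j$ is $\mathrm{WE}(w_j)+\mathrm{PE}(j)\in\mathbb R^d$, where the $d$ coordinates of $\mathrm{PE}(j)$ are

$$\sin j\omega_k,\quad\cos j\omega_k,\qquad \omega_k=10000^{-2k/d},\quad 0\le k<d/2.$$

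Each layer has an unmasked multi-head softmax attention sublayer and a ReLU feedforward network (FFNN) with one hidden layer. Each sublayer is followed by a residual connection and then LN. Here LN is either the identity or

$$\mathrm{LN}(\mathbf x)=\frac{\mathbf x-\mathrm{mean}(\mathbf x)}{\sqrt{\mathrm{var}(\mathbf x)+\epsilon}},\qquad\epsilon\ge0.$$

We call LN *Lipschitz* if it is the identity or $\epsilon>0$. The logit $s(w)$ is an affine function of the final vector at $\mathtt{CLS}$. Arithmetic is exact, and the parameters do not depend on $n$.

We call this a *sinusoidal transformer*. It *recognizes* $\mathcal L$ if $s(w)>0$ for $w\in\mathcal L$ and $s(w)<0$ otherwise. It has *polynomial margin* if $|s(w)|\ge n^{-O(1)}$.

### 2.3 Tame numbers

We use the following theorem of Mahler (1932). For every $D$ there is a $\kappa$ such that $|P(\pi)|\ge H^{-\kappa}$ whenever $H\ge2$ and $P\ne0$ is an integer polynomial of degree at most $D$ with coefficients bounded by $H$.

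Fix a real algebraic number $\beta$. Call a quantity *tame* if it equals $P(\beta,\pi)/Q(\beta,\pi)$ for integer polynomials of degree $O(1)$ with coefficients bounded by $n^{O(1)}$.

**Lemma 1.** *Nonzero tame quantities are moderate.*

*Proof.* Multiply $P(\beta,X)$ by its conjugates over $\mathbb Q$ and clear the bounded denominators. Mahler's theorem bounds the product from below at $X=\pi$, and each extra factor is at most $n^{O(1)}$ in absolute value. The same applies to $Q$. ∎

In particular, $\sin k\gamma$ is moderate for fixed $0\ne\gamma\in\mathbb Q(\beta)$ and integers $0<|k|\le n^{O(1)}$.

## 3 Exact Solutions

**Proposition 1.** *For every choice of LN and every sufficiently large multiple $d$ of 32, there are sinusoidal transformers of width $d$ that recognize* PARITY *and* FIRST *with polynomial margin.*

When $\epsilon=0$, Proposition 2 of Chiang and Cholak then makes the cross-entropy as small as desired.

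In this section $\beta=10^{-1/4}$. When $32\mid d$, the frequencies include $1,\beta,\beta^2$, which are linearly independent over $\mathbb Q$.

### 3.1 Programs

A *program* is a fixed sequence of instructions that produce arrays with one real entry per position. The instructions are constants, entrywise addition, multiplication and ReLU, and *total*, which writes the sum of an array at every position. For example, the total of the constant 1 is $n$.

The inputs are the arrays $\mathbb I[w_j=a]$ for $a\in\Sigma\cup\{\mathtt{CLS}\}$, and the real and imaginary parts of

$$E_{j,s}=\rho_j\,(e^{\mathrm ij\omega}-e^{\mathrm ij\omega'}),$$

where $s=1,2,3$ indexes the pairs $\{\omega,\omega'\}\subset\{1,\beta,\beta^2\}$. The differences remove the centering of the first LN, and the unknown real weights $\rho_j$ account for its scaling.

A program *decides* $\mathcal L$ if there is an $\eta>0$ such that, whenever all $|\rho_j-1|\le\eta$, its last array is identically $1$ for $w\in\mathcal L$ and $-1$ otherwise.

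**Lemma 2.** *If a program decides $\mathcal L$, then for every LN and every sufficiently large multiple $d$ of 32, a sinusoidal transformer of width $d$ recognizes $\mathcal L$ with polynomial margin.*

The proof is in Appendix B. Our programs make decisions with

$$\mathrm{step}(x)=\mathrm{ReLU}(n^Cx)-\mathrm{ReLU}(n^Cx-1)\in[0,1],$$

where $C$ is chosen large enough at each use. This equals $\mathbb I[x>0]$ exactly if $x$ is nonpositive or moderate. To *mark* a set of positions is to compute its indicator. Marked sets can be combined by Boolean operations and counted exactly.

### 3.2 Transformer for FIRST

For the $s$-th pair, put $\nu_s=\omega+\omega'$ and $\Delta_s=\omega-\omega'$. The $\nu_s$ are linearly independent over $\mathbb Q$, and each $\Delta_s$ is a difference of two of them. Multiplying $|E_{j,s}|^2$ and $E_{j,s}^2$ by constants gives

$$R_{j,s}=\rho_j^2\,\frac{\sin^2(j\Delta_s/2)}{\sin^2(\Delta_s/2)},\qquad Z_{j,s}=R_{j,s}\,e^{\mathrm i(j-1)\nu_s}.\tag{1}$$

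From now on we consider only positions $j\ge1$, where $R_{j,s}$ is moderate. For any fixed $a\ge1$,

$$R_{j,1}-\mathrm{Re}\big(Z_{j,1}e^{-\mathrm i(a-1)\nu_1}\big)=2R_{j,1}\sin^2\frac{(j-a)\nu_1}{2}$$

is zero if $j=a$ and moderate otherwise. So a program can mark position $a$ and read its symbol. Taking $a=1$ decides FIRST.

A program can therefore also handle all strings up to a fixed length by table lookup. We may assume below that $n$ is large.

### 3.3 Transformer for PARITY

We prove something slightly more general.

**Lemma 3.** *For fixed $m$, a program can compute the size of a marked set modulo $m$.*

*Proof.* Let $\nu=(\nu_1,\nu_2,\nu_3)$ and consider the lattice

$$\Lambda=\{(k,\;k\nu-2\pi p)\mid k\in\mathbb Z,\ p\in\mathbb Z^3\}\subset\mathbb R\times\mathbb R^3.$$

Write its points as $\lambda=(k(\lambda),u(\lambda))$. Position $j$ corresponds to the point $\lambda_j=(j-1,u_j)$ with $u_j\in(-\pi,\pi]^3$. A program does not see $k$, but $u$ is enough to detect lines and planes:

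$$\text{Up to three points of }\Lambda\text{ are linearly independent iff their }u\text{-parts are.}\tag{2}$$

Indeed, the determinant of three $u$-parts is $4\pi^2(2\pi m_0+\sum_s\nu_sm_s)$, where $m_0,\dots,m_3$ are, up to sign, the maximal minors of the integer matrix with rows $(k,p)$. It vanishes only if all the minors do. Smaller independent sets extend to triples, and the converse is immediate.

Let $\delta=1/t$ for a large even integer $t$, to be fixed below. Call $j$ *near* if $\|u_j\|_\infty<n^{-\delta}$. Until the last step, assume that we have arrays

$$\sigma_j\ \text{ and }\ \sigma_ju_j,\qquad\text{with }0\le\sigma_j\le2,\ \text{ and }\sigma_j\ge\tfrac12\text{ for near }j.\tag{3}$$

The product $\prod_s\mathrm{step}\big(\sigma_j^t-n(\sigma_ju_{j,s})^t\big)$ marks the near positions. We work only at these.

**Exact arithmetic.** Say that a tame array $x$ is *available* if the program holds a pair $(\sigma',\sigma'x)$ with $\sigma'$ positive and moderate. It is *global* if this pair is the same at all positions.

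Cross-multiplication gives sums and products of available arrays, and $((\sigma'x)^2,\sigma'\cdot\sigma'x)$ represents $1/x$ where $x\ne0$. By Lemma 1, comparisons are exact. If $x$ is constant on a nonempty marked set, totalling both arrays over that set makes its value global. We call this *reading out* the value.

**Finding a line.** Put $r=n^{-4\delta}$ and

$$K=(-(n-1),\,n-1)\times(-r,r)^3,\qquad S=K\cap\Lambda.$$

Then $S$ consists of the points $\pm\lambda_j$ with $\|u_j\|_\infty<r$. These positions can be marked by testing $n^4u_{j,s}^t<1$. The following fact is proved in Appendix A.

> **Lemma 4.** *Given (3), let $f(\lambda)$ be a linear form in $u(\lambda)$ with global coefficients, not identically zero on $S$. A program can mark the positions in $S$ where $|f|$ takes its least nonzero value.*

Apply this with $f$ the first coordinate of $u$. If $f(\lambda)=\pm f(\lambda')$ for points of $S$, then $\lambda\mp\lambda'$ has $k=0$ and $\|u\|_\infty<2\pi$, so it is zero. Thus exactly one position is marked, provided $S\ne\{0\}$. Call its point $\lambda^*=(k^*,u^*)$, and read out $u^*$. By minimality, $\Lambda\cap\mathbb R\lambda^*=\mathbb Z\lambda^*$.

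We check that $S$ is nontrivial and does not lie on this line. Cut the torus $(\mathbb R/2\pi\mathbb Z)^3$ into $O(r^{-3})$ cubes of side less than $r$. One cube contains $\Omega(nr^3)$ of the $u_j$, and taking differences gives $|S|=\Omega(nr^3)$.

If $S\subset\mathbb Z\lambda^*$, it follows that $k^*=O(r^{-3})$ and $|f(\lambda^*)|=O(r^{-2}/n)$. But Lemma 1, with $2k^*$ in place of $n$, gives $|f(\lambda^*)|\ge(2k^*)^{-\kappa}$ for an absolute constant $\kappa\ge1$. These bounds conflict once we fix $t>4(3\kappa+2)$.

**Finding a plane.** Define

$$G(\lambda)=u(\lambda)\times u^*,\qquad g=G_1+\pi^2G_2+\pi^4G_3.$$

On $\Lambda$, each coordinate of $G$ lies in $\pi\mathbb Q(\beta)+\pi^2\mathbb Q$. Since $\pi$ is transcendental, $g(\lambda)=0$ iff $G(\lambda)=0$, which by (2) holds iff $\lambda\in\mathbb Z\lambda^*$.

Apply Lemma 4 to $g$, and let $\lambda'=(k',u')$ be the point of any marked position. Any two marked points agree up to sign and a multiple of $\lambda^*$. So we can read out $|g(\lambda')|$ and $G(\lambda')/g(\lambda')$.

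The triangle with vertices $0,\lambda^*,\lambda'$ lies in $K$. By the two minimality properties, it contains no other lattice point. Hence $\lambda^*,\lambda'$ form a basis for the lattice points in their plane.

**A ruler.** By (2), $\lambda_j$ lies in this plane iff $G(\lambda_j)\times G(\lambda')=0$, which we can test. Give each near position in the plane the available *label*

$$\begin{cases}f(\lambda_j)/f(\lambda^*)&\text{if }G(\lambda_j)=0,\\ |g(\lambda_j)|/|g(\lambda')|&\text{otherwise.}\end{cases}$$

All labels are nonnegative integers. We claim that every integer $a$ from $0$ to $B=\lfloor n^\delta\rfloor$ occurs. Position 1 has label 0. For $a\ge1$ there are two cases.

- If $Bk^*<n-1$, then $a\lambda^*$ is the point of a position, which is near because $Br<n^{-\delta}$.
- Otherwise, put $b=\lfloor ak'/k^*\rfloor\le B^2$. The point $a\lambda'-b\lambda^*$ has first coordinate in $[0,k^*)$, so it belongs to a position. That position is near because $(B+B^2)r<n^{-\delta}$.

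**Division.** Read out $B$ as the label $a$ with $a^t\le n<(a+1)^t$. For any global $x\in[0,B)$, we can likewise read out $\lfloor x\rfloor$.

Let $x$ be the given count divided by $m$, so $x<B^{2t}$. For $i=2t-1,\dots,0$, replace $x$ by $x-B^i\lfloor x/B^i\rfloor$. What remains is the fractional part of $x$, and comparing it with $0,\frac1m,\dots,\frac{m-1}m$ gives the residue.

**Obtaining the angles.** It remains to supply (3). Write $Z_{j,s}=X_s+\mathrm iY_s$ and set

$$\sigma_j=(X_1X_2X_3)^D\prod_s\mathrm{step}(X_s)\,\mathrm{step}\big((2X_s)^t-nY_s^t\big).$$

The product of steps is 1 at near positions. Wherever it is nonzero, $\|u_j\|_\infty<2n^{-\delta}$, so (1) gives $X_s=\rho_j^2(1+O(n^{-\delta}))$. Thus $\sigma_j$ satisfies (3) if $\eta$ is small and $n$ is large in terms of $D$.

Replace the arctangent in $\sigma_ju_{j,s}=\sigma_j\arctan(Y_s/X_s)$ by its Taylor polynomial of degree $D$. The denominators cancel against $\sigma_j$, so a program can compute the result. The error is $O(n^{-\delta D})$.

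The program built from (3) is $n^{O(1)}$-Lipschitz on bounded inputs, with an exponent that does not depend on $D$. So for large $D$, its Boolean outputs change by less than $\frac14$, and a final step rounds them. ∎

Taking $m=2$ and applying Lemma 2 completes the proof of Proposition 1.

### 3.4 Periodic encodings

A standard argument shows why irrationality matters. Suppose the encodings had integer period $P$. On the strings $(10^{P-1})^k$, every layer would contain at most $P+1$ distinct vectors, so the logit would be a function of $k$ definable in the real exponential field. That structure is o-minimal (Wilkie, 1996). The sign of the logit would therefore be eventually constant, and PARITY could not be recognized at any margin.

## 4 Indistinguishable Strings

**Proposition 2.** *No sinusoidal transformer with Lipschitz LN recognizes $(01)^*$ with polynomial margin.*

Hahn (2020) showed that changing one symbol changes the logit by $O(1/n)$. We need a change that is smaller than any given power of $1/n$. We get it by changing $2^r$ blocks whose effects cancel, in the pattern of Prouhet (1851).

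Fix words $x,x'$ of the same length $\ell\ge1$. Given integers $q\ge\ell$ and $r\ge1$, put $q_I=q\sum_{i\in I}3^i$ for $I\subseteq\{0,\dots,r-1\}$. Call $j$ a *site* of $w$ if the block of length $\ell$ starting at $j+q_I$ is $x$ whenever $|I|$ is even and $x'$ whenever $|I|$ is odd. *Swapping* the site exchanges $x$ and $x'$ in these blocks.

**Lemma 5.** *Fix a sinusoidal transformer with Lipschitz LN, words $x,x'$, and $C>0$. There is an $r$, and for every large $n$ an odd $q\in[\sqrt n,2\sqrt n]$, with the following property. If $j_0,j_0+\ell,\dots,j_0+(J-1)\ell$ are sites of $w$ and $J\ge n^{1/4}$, then swapping one of them changes $s(w)$ by less than $n^{-C}$.*

*Proof.* Let the entries of $\xi$ be a basis for the additive group generated by all the frequencies. They are algebraic and linearly independent over $\mathbb Q$. We have $\mathrm{PE}(j)=\Psi(j\xi)$ for a smooth function $\Psi$ on a torus.

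**Density.** Consider a progression of at least $n^{1/4}$ integers $j$, with common difference $\ell$ or $2$. For a nonzero integer vector $h$ with $\|h\|_\infty\le H$ and $H\ge2$, the geometric sum $\sum_je^{\mathrm ij\,h\cdot\xi}$ has absolute value at most $H^{O(1)}$, by Lemma 1. The Erdős–Turán–Koksma inequality bounds the discrepancy of the points $j\xi$ by a constant times $1/H$ plus the sum of the absolute values of these normalized sums. This is $O(1/H+H^{O(1)}n^{-1/4})$.

Taking $H$ to be a small power of $n$ shows that the points $j\xi$ come within $\eta=n^{-c}$ of every point of the torus, for some constant $c>0$. In particular, we can choose an odd $q\in[\sqrt n,2\sqrt n]$ with $q\xi\equiv v$ and $\|v\|\le\eta$. Fix $r>C/c$.

**A region where the network is nearly smooth.** Hold the keys and values of $w$ fixed. For each sublayer, let $F_a(\theta)$ be the output at an imaginary position with input $\mathrm{WE}(a)+\Psi(\theta)$ that attends to them. The real position $j$ has output $F_{w_j}(j\xi)$.

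A *pattern* replaces each ReLU at the imaginary position by either the identity or zero. There are $O(1)$ patterns. Under each, all activations and preactivations are smooth in $\theta$, with derivatives of each order bounded independently of $w$. This holds because activations are bounded, Lipschitz LN is smooth, and attention is a ratio of averages of smooth functions whose denominator is bounded below.

Consider the preactivations for all letters and patterns, together with their shifts by $i\xi$ for $0\le i<\ell$. On a ball of radius $2\sqrt\eta$, each is within $O(\eta^r)$ of a Taylor polynomial of degree less than $2r$. Let $P$ be the product of those polynomials that are not identically zero, and let $\theta_0$ maximize $|P|$ on the concentric closed ball of radius $\sqrt\eta$.

Since $P$ has bounded degree, equivalence of norms bounds its gradient on the larger ball by $O(|P(\theta_0)|/\sqrt\eta)$. So $P$ has no zero on a ball $U$ of radius $\Omega(\sqrt\eta)$ around $\theta_0$. On $U$, each preactivation therefore keeps one sign, up to an error $O(\eta^r)$.

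Now choose a pattern for each letter and shift, layer by layer, according to these signs. By induction, each $F_a(\theta+i\xi)$ is within $O(\eta^r)$ on $U$ of a smooth function with bounded derivatives.

**Cancellation.** Choose a site $j$ with $j\xi$ within $\eta$ of $\theta_0$. All points $(j+q_I)\xi$ then lie in $U$. For any function $\Phi$ with bounded derivatives up to order $r$, and $0\le i<\ell$,

$$\sum_I(-1)^{|I|}\,\Phi\big(F_a((j+i+q_I)\xi)\big)=O(\eta^r),\tag{4}$$

because the sum is an $r$-fold finite difference with steps $v,3v,\dots,3^{r-1}v$.

Let $w'$ be the swapped string. We show by induction on sublayers that its vector at each position $k$ is $F_{w'_k}(k\xi)+O(\eta^r)$. Position-wise operations preserve this estimate.

For a fixed query, the numerator and denominator of attention are averages of smooth functions $\Phi$ of the preceding vectors. Replace those vectors by $F_{w'_k}(k\xi)$, at a cost of $O(\eta^r)$. The averages then differ from those for $w$ only at the swapped positions, whose contribution is $O(\eta^r)$ by (4). The error in the query adds another $O(\eta^r)$.

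Taking $k=0$ gives $|s(w')-s(w)|=O(\eta^r)<n^{-C}$. ∎

*Proof of Proposition 2.* Take $x=01$, $x'=10$, and a long $w\in(01)^*$. Since $q$ is odd, $q_I\equiv|I|\pmod2$, so every odd $j\le n/2$ is a site. Any swap takes the string out of the language, so Lemma 5 rules out a margin of $n^{-C}$, for every $C$. ∎

Scaling the attention logits by $\log n$, as Chiang and Cholak propose, does not change this conclusion. The derivatives of the pattern functions gain only powers of $\log n$. The bounds on $\Phi$ and on the reciprocal denominators become $n^{O(1)}$, with exponents independent of $r$. A larger $r$ absorbs these losses.

## 5 Regular Languages

A letter $\square$ is *neutral* for $\mathcal L$ if inserting or deleting it never affects membership. Let $\mathcal L$ be regular, and choose $p\ge1$ so that $x^p$ is idempotent for every $x$ in its syntactic monoid. The monoid belongs to **ZG** if

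$$x^{p+1}y=yx^{p+1}\qquad\text{for all }x,y.$$

**Proposition 3.** *Fix a Lipschitz LN. A regular language with a neutral letter is recognized with polynomial margin by some sinusoidal transformer iff its syntactic monoid is in* **ZG**.

For example, $\square^*0\square^*1\square^*$ is recognized, so the encoder can compare two arbitrarily distant positions. PARITY remains recognizable when a neutral letter is added. FIRST does not, as $x=0$ and $y=1$ show.

*Proof.* Suppose the monoid is in **ZG**. Amarilli and Paperman (2021, Theorem 3.4) show that, for some threshold $T$, membership depends only on:

- which letters occur at most $T$ times;
- the subsequence formed by those letters;
- the letter counts modulo $p$.

Counting gives the first item, and Lemma 3 gives the third.

For the second, mark the at most $T|\Sigma|$ positions involved. The values $\cos((j-1)\nu_1)=\mathrm{Re}\,Z_{j,1}/R_{j,1}$ at distinct positions differ by moderate amounts, because each difference is twice a product of two moderate sines. So filtering (§A.1) isolates the marked positions one at a time. Totals then give their letters and their values of $R$ and $Z$.

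For two such positions $a$ and $b$, omitting the subscript $s=1$,

$$R_jR_aR_b-\mathrm{Re}\big(Z_jZ_a\overline{Z_b}\big)=2R_jR_aR_b\sin^2\frac{(j-1+a-b)\nu_1}{2}.$$

This is zero if $j=b-a+1$ and moderate otherwise. Such a position $j\ge1$ exists iff $a\le b$. So a program can recover the subsequence, and Lemma 2 applies.

Conversely, suppose $\mathcal L$ is recognized with polynomial margin. Fix words $x,y,z,z'$ with $|x|=\ell\ge1$. Apply Lemma 5 with $\square^\ell$ in the even blocks and $x$ in the odd blocks. Let $J\in[n^{1/4},2n^{1/4}]$ be a multiple of $p$, and put $j_0=|z|+1$.

Form a string of length $n-1$ that begins with $z$ and ends with $z'$. Place $y$ at $j_0+\ell J$, and place $x^J$ at $j_0+q_I$ for each $I$ of odd size. Fill the rest with $\square$. For large $n$ these pieces are disjoint, and $j_0,\dots,j_0+(J-1)\ell$ are sites.

Put $P=2^{r-1}J$. Up to neutral letters, the string is $zyx^Pz'$, and swapping any of these sites gives $zxyx^{P-1}z'$. By Lemma 5, both or neither belong to $\mathcal L$. Since $P\ge2p$ is a multiple of $p$ and $z,z'$ were arbitrary, the monoid satisfies $yx^p=xyx^{2p-1}$. Multiplying on the right by $x$ gives

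$$yx^{p+1}=xyx^p.\tag{5}$$

Applying (5) $p$ times gives $yx^p=x^pyx^p$.

Now repeat the argument with $\square^\ell$ in the blocks where $|I|\equiv r\pmod 2$, and with $y$ just before the last block. This gives the mirror identity $x^py=x^pyx^p$. Hence $x^p$ commutes with $y$, and (5) becomes the identity defining **ZG**. ∎

## 6 Related Work

The closest constructions are by Kozachinskiy and Steifer (2025), who removed the dependence of the encodings on $n$, and by Kozachinskiy, Steifer and Wałęga (2026), who also allow causal masking. Both design their own encodings, and the latter's grow polynomially with the position. Kozachinskiy et al. (2026) and Hsu (2026) prove lower bounds for one layer. Sälzer et al. (2025) exclude PARITY for average-hard attention without positional encodings, by an argument of the kind used in §3.4.

Logical descriptions of transformers with sinusoids have used periodic frequencies (Chiang et al., 2023; Yang et al., 2024). Jerad et al. (2026) compare periodic and conventional frequencies, and find that trained models with the latter do not generalize perfectly on periodic languages.

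The preprint *Rotary Transformers Recognize No New Regular Languages* already uses Mahler's irrationality measure for $\pi$. It does so to decode rotary positions with a lookup table, and to exchange letters of a string in $(ab)^*$ undetected when precision is limited. Our construction has fixed size, so it cannot tabulate positions, and our lower bound allows exact arithmetic.

The variety **ZG** is due to Auinger; see Amarilli and Paperman (2021). Our programs are in the spirit of RASP (Weiss et al., 2021). The volume estimates in Appendix A are classical arguments going back to Blichfeldt. Appendix B adapts two familiar devices, multiplying through a smooth nonlinearity and making LN almost linear with a dominant coordinate (see, for example, Akyürek et al., 2023).

## 7 Conclusion

The positional encodings did not have to be replaced to recognize PARITY or FIRST. At polynomial margin, they do have to be replaced to recognize $(01)^*$. Among regular languages with a neutral letter, the original encodings let an encoder count letters and order the rare ones, and nothing more.

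These results concern expressivity. The constants in our construction are very large, we have not implemented it, and we make no claim that it can be learned. We leave open the classification without a neutral letter, including the case of $0^*1^*$.

## References

- E. Akyürek, D. Schuurmans, J. Andreas, T. Ma and D. Zhou. 2023. What learning algorithm is in-context learning? Investigations with linear models. ICLR.
- A. Amarilli and C. Paperman. 2021. Locality and centrality: The variety ZG. arXiv:2102.07724.
- D. Chiang and P. Cholak. 2022. Overcoming a theoretical limitation of self-attention. arXiv:2202.12172.
- D. Chiang, P. Cholak and A. Pillay. 2023. Tighter bounds on the expressivity of transformer encoders. arXiv:2301.10743.
- M. Hahn. 2020. Theoretical limitations of self-attention in neural sequence models. TACL 8.
- D. Hsu. 2026. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171.
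- S. Jerad, A. Svete, J. Li and R. Cotterell. 2026. Disentangling the expressivity of RoPE. arXiv:2608.11909.
- A. Kozachinskiy and T. Steifer. 2025. A completely uniform transformer for parity. arXiv:2501.02535.
- A. Kozachinskiy, T. Steifer and P. Wałęga. 2026. Parity, sensitivity, and transformers. arXiv:2602.05896.
- K. Mahler. 1932. Zur Approximation der Exponentialfunktion und des Logarithmus, Teil II. J. reine angew. Math. 166.
- E. Prouhet. 1851. Mémoire sur quelques relations entre les puissances des nombres. C. R. Acad. Sci. Paris 33.
- *Rotary transformers recognize no new regular languages.* arXiv:2612.47198.
- M. Sälzer, C. Köcher, A. Kozachinskiy, G. Zetzsche and A. W. Lin. 2025. The counting power of transformers. arXiv:2505.11199.
- A. Vaswani et al. 2017. Attention is all you need. NeurIPS.
- G. Weiss, Y. Goldberg and E. Yahav. 2021. Thinking like transformers. ICML.
- A. J. Wilkie. 1996. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc. 9.
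- A. Yang, D. Chiang and D. Angluin. 2024. Masked hard-attention transformers recognize exactly the star-free languages. arXiv:2310.13897.

## A Selecting a Lattice Point

Here we prove Lemma 4. Binary search would take $\Theta(\log n)$ rounds. We instead shrink $S$ so that its dimension drops in every round.

### A.1 Filtering

Suppose a program holds $(\sigma,\sigma x)$ on a marked set $A$, where $\sigma$ is positive and moderate and distinct values of $x$ differ by moderate amounts. Let $v$ and $\chi$ be $[0,1]$-valued arrays supported in $A$. To *filter $v$ by $\chi$*, compute

$$y_j=\sum_k\chi_k\sigma_k\sigma_j(x_j-x_k),\qquad v_j\leftarrow v_j\,(1-\mathrm{step}(y_j)).$$

This takes two totals, and has two properties.

1. If $j$ minimizes $x$ on $A$, then $v_j$ is unchanged, whatever $\chi$ is.
2. If $\chi$ is 1 at some minimizer, $j$ is not a minimizer, and $x_j\ge x_k$ throughout the support of $\chi$, then $v_j$ becomes 0.

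Suppose $v$ is 1 at all minimizers and $x$ takes at most $T$ values on its support. Each filtering of $v$ by itself removes the largest nonminimal value, so $T$ rounds mark exactly the minimizers.

### A.2 Counting lattice points

Let $h^*$ be the least nonzero value of $|f|$ on $S$. Put $S_h=\{\lambda\in S:|f(\lambda)|\le h\}$, $N_h=|S_h|$, and $C_0=10^4$.

**Lemma 6.**

(a) *For $h\ge s>0$, we have $N_h\le C_0(h/s)N_s$. For $h\ge h^*$, we have $N_h\le C_0(h/h^*)N_0$, and $f$ takes at most $C_0h/h^*$ values on $S_h$.*

(b) *Let $h\ge h^*$ and $W=\max_{S_h}|f|$. If $0<s\le WN_0/(C_0N_h)$, then $S_s$ spans a space of smaller dimension than $S_h$ does.*

*Proof.* (a) The standard packing argument covers $K$ by $5^4$ translates of $K/2$. Cover $[-h,h]$ by at most $3h/s$ half-open intervals of length $s$. Together these divide $S_h$ into at most $C_0h/s$ cells.

Two points in one cell differ by a point of $S$ with $|f|<s$. So a cell has at most $N_s$ points. If $s=h^*$, it has at most $N_0$ points, all with the same value of $f$.

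(b) Let $P$ be the convex hull of $S_h$, of dimension $\ell\le4$. Normalize volume in its span so that the lattice there has covolume 1. Some translate of $P/2$ contains at least $\mathrm{vol}(P/2)$ lattice points, and their differences lie in $P$. So $\mathrm{vol}\,P\le16N_h$.

Let $P'=P\cap\{|f|\le s\}$. Contract $P\cap\{f>0\}$ by the factor $1-s/W$ toward a point of $P$ where $f=W$. The image lies in $P\cap\{f>s\}$. By symmetry,

$$\mathrm{vol}\,P'\le\big(1-(1-s/W)^\ell\big)\,\mathrm{vol}\,P\le64(s/W)N_h.$$

If $S_s$ had dimension $\ell$, a triangulation using all its points would have at least $N_s/(\ell+1)$ simplices, each of volume at least $1/\ell!$. Then

$$N_0\le N_s\le120\,\mathrm{vol}\,P'\le7680\,N_0/C_0,$$

a contradiction. ∎

### A.3 Proof of Lemma 4

Let $A$ be the set of positions in $S$ with $f\ne0$, and let $x_j=|f(\lambda_j)|$. Since the coefficients of $f$ are global, (3) gives a pair $(\sigma',\sigma'x)$ whose weights on $A$ are within a factor of 4 of each other. The program can also count $N_0$.

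For a threshold $h$ stored as a ratio $a/b$ of constant arrays, put

$$\chi^h_j=\mathbb I[j\in A]\;\mathrm{step}(2a\sigma'_j-b\sigma'_jx_j).$$

If $a$ and $b$ are positive and moderate, then on $A$ this is 1 for $x_j\le h$ and 0 for $x_j\ge2h$. Define the following, storing quotients as unevaluated ratios:

$$m=\frac{\sum_j\chi^h_j\sigma'_jx_j}{\sum_j\chi^h_j\sigma'_j},\qquad M=N_0+2\sum_j\chi^h_j,\qquad h'=\frac{mN_0}{4C_0^2M}.$$

Suppose $h\ge h^*$. Then $m\ge h^*$, the numerator and denominator of $h'$ are positive and moderate, and two things hold.

*The dimension drops.* We have $m\le\max_{S_{2h}}|f|$ and $M\ge N_h\ge N_{2h}/(2C_0)$. By Lemma 6(b), $S_{2h'}$ has smaller dimension than $S_{2h}$.

*The threshold does not fall far below $h^*$.* By Markov's inequality, at least half of the weight $\chi^h\sigma'$ lies on positions with $x_j\le2m$. Hence

$$M\le8N_{2m}\le16C_0(m/h^*)N_0.$$

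This gives $h^*\le C_1h'$, where $C_1=64C_0^3$.

Start with a power of $n$ satisfying $h_0\ge h^*$, and compute $h_{i+1}=h_i'$ for $i=0,\dots,3$. If all five thresholds were at least $h^*$, then $S_{2h_4}$ would have dimension zero and yet contain a minimizer. So there is a first $i$ with $h_i<h^*$, and for this $i$,

$$h^*\le C_1h_i\le C_1h^*.$$

Filter the indicator of $A$ by each of $\chi^{C_1h_1},\dots,\chi^{C_1h_4}$. The thresholds after $h_i$ may be meaningless, but by property 1 they do no harm. By property 2, the filter for $h_i$ removes every position with $x_j\ge2C_1h^*$. By Lemma 6(a), at most $2C_0C_1$ values survive. That many rounds of self-filtering finish the proof. ∎

## B Converting Programs to Transformers

Here we prove Lemma 2. All arrays are stored at a scale so small that LN is almost linear and softmax is almost a polynomial.

### B.1 Layout

After the first layer, each vector consists of a one-hot encoding of $w_j$, called the *anchor*, and some small *registers*. As in Chiang and Cholak (2022, §4), we also store the negation of every entry, and we let each FFNN cancel its residual connection using $2d$ hidden units. The usual hidden width $4d$ then suffices when $d$ is large. Unused coordinates are zero.

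Since the mean is zero, LN only rescales the vector. If the registers at a position have size $O(y)$, the factor there is a constant times $1+O(y^2)$. We absorb the constants into later weights, and each FFNN restores the anchor exactly by thresholding.

A head with query $y$, whose key and value are the $\mathtt{CLS}$ entry of the anchor, returns

$$\alpha(y)=\frac{e^y}{e^y+n-1}.$$

Uniformly for $n\ge2$, both $\alpha'(0)$ and $\alpha''(-1)$ are positive and $\Theta(1/n)$. The first four derivatives of $\alpha$ are $O(1/n)$ on $[-2,2]$.

### B.2 Loading the inputs

We use large constants $L,A$ and small constants $0<\mu_0\le\zeta$.

Let $\mathrm{WE}(a)$ be $L$ times a coordinate vector reserved for $a$, avoiding the six coordinates of our three frequencies. The first attention sublayer outputs zero. The first LN subtracts a common number from all coordinates and scales them by a constant times $1+O(1/L)$.

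By taking differences of coordinates, and thresholding where needed, the first FFNN can therefore produce the anchor and registers holding $\zeta E_{j,s}$, with $\rho_j=1+O(1/L)$. It also produces registers holding $\zeta$ and $\mu_0\mathbb I[j=0]$.

Each of the next $A$ layers averages the last register and takes its minimum with the $\mathtt{CLS}$ entry of the anchor. This leaves $\mu=\Theta(\mu_0n^{-A})$ at $\mathtt{CLS}$ and zero elsewhere.

Using this register as the key, two heads turn any other register $x$ into

$$\alpha(\mu x)-\alpha(-\mu x)=2\alpha'(0)\,\mu x\,(1+O(\mu^2)).$$

Erase the old registers. Average the image of the register $\zeta$ over all positions, and call the result $\tau=\Theta(\mu/n)$. The other registers now hold $\tau(E_{j,s}+O(\mu^2))$, with new weights $\rho_j=1+O(1/L+A\zeta^2)$. Taking minima of $\tau$ with the anchor entries gives $\tau\,\mathbb I[w_j=a]$.

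### B.3 Running the instructions

We maintain a common scale $0<\tau=O(\mu)$ such that each array $x$, including the constant 1, is stored as

$$\tau\,\big(x_j+O(\mu n^b)\big).$$

Here $b$ depends only on the program, and the implied constant does not depend on $\mu_0$. All arrays are bounded by $n^{O(1)}$, with an exponent depending only on the program. So the relative error $O(\tau^2n^{O(1)})$ caused by LN preserves this form.

An FFNN performs linear combinations and ReLU directly. For a product, four heads compute

$$\sum_\pm\big[\alpha(-1\pm\tau(x+y))-\alpha(-1\pm\tau(x-y))\big]=4\alpha''(-1)\,\tau^2\big(xy+O(\tau^2n^{O(1)})\big).$$

The offset $-1$ comes from the anchor. LN perturbs the offset and the values slightly, but identically in all four heads, so the lower-order terms still cancel. The new scale is $4\alpha''(-1)\tau^2$. In the same layer, we move every other array to this scale by multiplying it by the array 1.

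For a total, uniform attention computes the mean of $x$, and also $1/n$ as the mean of $\mathbb I[j=0]$. In one further round of products, multiply the mean of $x$ by 1 and every other array by $1/n$. Dividing the resulting scale by $n$, we have stored the total of $x$ and all the old arrays.

Each instruction increases the errors by at most a polynomial factor, so the invariant holds.

### B.4 Choosing the constants

The numbers of registers and heads depend only on the program and the alphabet, so we can fix any sufficiently large multiple $d$ of 32. Next choose $A$ larger than all the exponents above. Then choose $L$ and $\zeta$ so that $|\rho_j-1|\le\eta$. Finally, choose $\mu_0$ so small that, for every $n\ge2$, all expansions are valid and the last error is below $\frac12$.

The output layer reads the last register. Its sign is correct, and its absolute value is at least $\tau/2\ge n^{-O(1)}$. ∎
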